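# The Smallest Sampling Set for Interval Reachability of Time-Varying Systems with a Given Jacobian Sign Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone system, two corners of an interval of initial states determine the tight interval over-approximation of the reachable set. We find what replaces these corners for every other sign pattern of the Jacobian matrix. Given a pattern and a state variable, we construct a union $K$ of faces of the initial interval on which the final value of this variable is maximized, for all time-varying nonlinear systems with that pattern and all horizons. No point of $K$ can be omitted for this class. The dimension $d$ of $K$ is computed from the pattern in linear time. For strongly connected patterns on $n$ states, it is $0$ for monotone patterns, $1$ for negative feedback rings, $n-2$ for the remaining competitive patterns, and $n-1$ otherwise. If only the pattern and a bound $M$ on the second-order sensitivity are known, the worst-case number of final-time samples that a deterministic method needs for a guaranteed $\varepsilon$-tight bound is of order $(M/\varepsilon)^{d/2}$, for each fixed pattern. In particular, $2n\lceil\sqrt{M/(2\varepsilon)}\rceil$ simulations bound all states of a negative feedback ring.

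## 1. Introduction

Many verification and control synthesis methods need an interval containing every state that a system can reach at a given time from an interval of initial states. Ideally this interval is guaranteed, tight, and obtained from few simulations even in high dimension.

Monotone systems meet all three requirements. A condition on the signs of the Jacobian matrix (Smith, 1995; Angeli and Sontag, 2003) ensures that two corners of the initial interval give the tight answer (Moor and Raisch, 2002). Mixed-monotonicity covers more systems but generally loses tightness (Coogan and Arcak, 2015). Sensitivity-based methods restrict the computation to part of the boundary (Xue et al., 2017), or to corners (Meyer et al., 2018), when entries of the sensitivity matrix keep their signs over the initial set.

Without such sign-stability, one samples. Meyer and Arcak (2019) combine an $n$-dimensional grid with bounds on the second-order sensitivity. They obtain arbitrarily precise bounds on the first-order sensitivity, and point out that this precision does not carry over to the reachable set. Guarantees for random sampling involve a covering of the boundary (Lew et al., 2022), and recent lower bounds for recovering the reachable set from independent samples are exponential in $n$ (Liu et al., 2026).

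These results leave a gap between two corners and the whole boundary. In this paper we ask which initial states must be sampled when the signs of the Jacobian are known. We answer for every sign pattern, including reducible patterns and entries of unknown sign, in the class of time-varying systems that are twice continuously differentiable in the state.

- Each state variable is maximized on an explicit union of faces $K$, which we call the *skeleton* (Theorem 8). It depends neither on the horizon nor on the size of the Jacobian.
- The skeleton is the smallest such set. Any polynomial maximization problem on one of its faces occurs as a reachability problem with the given pattern (Theorem 12).
- Its dimension $d$ determines the cost. Given a bound $M$ on the second-order sensitivity, the optimal worst-case number of final-time samples for deterministic methods has order $(M/\varepsilon)^{d/2}$ (Theorems 9 and 13). With fixed Jacobian bounds and a long enough horizon, at least $(2\varepsilon)^{-d/4}$ samples are still needed (Theorem 14).

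For strongly connected patterns there are only four cases. The first line that applies gives the answer, after a suitable change of signs of the states.

| Pattern | Skeleton | $d$ |
|---|---|---|
| Monotone | one corner | $0$ |
| Negative feedback ring | a closed path of $2n$ edges | $1$ |
| Competitive | all faces avoiding two opposite corners | $n-2$ |
| Any other | the whole boundary | $n-1$ |

Thus a Goodwin oscillator of any length has a one-dimensional interval reachability problem, although its sensitivities change sign. One additional interaction can raise the dimension to $n-1$.

Sections 2 and 3 give the definitions and the problem. Section 4 determines the possible signs of the sensitivity. Section 5 presents the algorithm and proves its optimality, and Section 6 treats two examples.

## 2. Preliminaries

### 2.1 Notations

We write $e_j$ for the $j$-th basis column and $x_Z$ for the entries of $x$ indexed by $Z$. The Euclidean norm is $|\cdot|$. The sum of the absolute values of all entries of a vector or matrix is $|\cdot|_1$, and the largest absolute row sum is $\|\cdot\|_\infty$. A *sign vector* has entries in $\{-1,1\}$. A *completion* of a real vector $v$ is a sign vector $s$ with $s_jv_j\ge0$ for all $j$.

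### 2.2 Signed graphs

A *sign pattern* $G$ is a set of arcs $(a,b,\sigma)$, directed from $a$ to $b$, with distinct nodes $a,b\in\{1,\dots,n\}$ and sign $\sigma=\pm1$. The sign of a walk is the product of the signs of its arcs, and the empty walk is positive. *Component* means strongly connected component.

In an undirected signed graph, two vertices may be joined by one edge of each sign. Such a pair counts as a cycle. A sign vector $s$ *satisfies* the edge $\{a,b\}$ of sign $\sigma$ if $s_as_b=\sigma$. The graph is *balanced* if some sign vector satisfies every edge, which holds exactly when there is no negative cycle (Harary, 1953). It is *antibalanced* if some sign vector satisfies no edge.

## 3. Problem formulation

Consider
$$\dot x=f(t,x),\qquad x\in\mathbb R^n,\quad t\in[0,T].\tag{1}$$
We assume that $f$ and its first two state derivatives $J^x\in\mathbb R^{n\times n}$ and $J^{xx}\in\mathbb R^{n\times n^2}$ are continuous, apart from jumps at finitely many times. After translating and scaling the states, the initial interval is $X_0=[-1,1]^n$. Solutions from $X_0$ are assumed to exist on $[0,T]$.

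Let $\Phi(x)$ be the state reached at time $T$ from $x$. Its first two derivatives are the sensitivities $S^x(x)$ and $S^{xx}(x)$. They are the values at time $T$ of the solution of
$$\dot S^x=J^xS^x,\qquad \dot S^{xx}=J^xS^{xx}+J^{xx}(S^x\otimes S^x),\tag{2}$$
starting from $I$ and $0$ (Meyer and Arcak, 2019).

**Assumption 1.** On a product of intervals $X$ containing all trajectories from $X_0$, and for all $a\ne b$, the relation $J^x_{ab}(t,x)\neq0$ implies $(a,b,\operatorname{sgn}J^x_{ab}(t,x))\in G$.

An arc therefore points from a state to a state on which it depends. An entry of unknown sign gives two arcs, and diagonal entries are unrestricted. Any interval bound on $J^x$ provides such a pattern.

**Problem 2.** Given $G$ and $i$, find the smallest set $K\subseteq X_0$ that contains a maximizer of $\Phi_i$ over $X_0$ for every system satisfying Assumption 1. Given $\varepsilon>0$, find how many samples are needed to compute $\overline r_i$ with
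$$\max_{X_0}\Phi_i\le\overline r_i\le\max_{X_0}\Phi_i+\varepsilon.\tag{3}$$

The vector field $-f(t,-x)$ has the same pattern, so $-K$ solves the problem for the minimum. States that no walk from $i$ reaches have no effect on $\Phi_i$. We delete them, so that **every node is reachable from $i$**. We also take $n\ge2$, the scalar case being trivial.

The next assumption is needed only for counting samples.

**Assumption 3.** Row $i$ of $S^{xx}$ satisfies $|D^2\Phi_i(x)|_1\le M$ on $X_0$, for a known $M>0$.

The first two steps of Meyer and Arcak (2019) provide such a bound. Alternatively, if $\|J^x\|_\infty,\|J^{xx}\|_\infty\le\gamma$, then (2) and Grönwall's inequality give $M=\gamma Te^{2\gamma T}$ in any dimension.

## 4. Signs of the sensitivity

### 4.1 The skeleton

A node $j$ is *coherent* if all walks from $i$ to $j$ have the same sign, denoted $s_j^*$. Successors of incoherent nodes are incoherent. A *core* is a component of incoherent nodes such that every arc entering it from outside starts at a coherent node. The other incoherent nodes are *free*. Each free node is reachable from a core. If $i$ is incoherent, its component is the only core.

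To a core $B$ we attach an undirected signed graph $\Gamma_B$. Its vertices are the nodes of $B$ and, if $i\notin B$, a *ground* vertex $0$ with fixed value $s_0=1$. An arc $(a,b,\sigma)$ with $b\in B$ gives

- the edge $\{a,b\}$ of sign $\sigma$, if $a\in B$;
- the edge $\{0,b\}$ of sign $\sigma s_a^*$, if $a$ is coherent.

Edges with the same ends and sign are identified. The graph $\Gamma_B$ is connected. A walk from $i$ to $B$ visits only coherent nodes and then nodes of $B$, so a sign vector satisfying every edge would make $B$ coherent. Hence $\Gamma_B$ is unbalanced.

We call $B$ a *ring* if $\Gamma_B$ is a cycle. Define $\Sigma_B\subseteq\{-1,1\}^B$ by
$$\Sigma_B=\begin{cases}\{s:\text{exactly one edge is unsatisfied}\}&\text{if $B$ is a ring,}\\ \{s:\text{at least one edge is satisfied}\}&\text{otherwise.}\end{cases}$$
Let $\Sigma$ be the set of sign vectors that equal $s^*$ on the coherent nodes and belong to $\Sigma_B$ on each core $B$.

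**Definition 4.** A row vector $v$ is *admissible* if all its completions belong to $\Sigma$ and it is not identically zero on the component of $i$. Let $F(v)$ be the face of $X_0$ on which $vx$ is maximal. The *skeleton* is
$$K=\bigcup_{v\text{ admissible}}F(v).$$

The corners of $F(v)$ are the completions of $v$. So $K$ consists of the faces that have all their corners in $\Sigma$ and fix some coordinate in the component of $i$.

**Proposition 5.** *The skeleton is a union of $\nu$ faces of dimension $d$, where*
$$d=\#\{\text{free nodes}\}+\sum_Bd_B,\qquad \nu=\prod_B\nu_B\le(2n)^d.$$
*If $\Gamma_B$ has $m$ vertices, then $d_B$ and $\nu_B$ are as follows.*

| $\Gamma_B$ | $d_B$ | $\nu_B$ if $i\in B$ | $\nu_B$ if $i\notin B$ |
|---|---|---|---|
| cycle | $1$ | $2m$ | $m-1$ |
| antibalanced, not a cycle | $m-2$ | $m(m-1)$ | $m-1$ |
| otherwise | $m-1$ | $2m$ | $1$ |

*Proof.* The set $K$ is a product, so we treat each core separately.

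In a ring, an element of $\Sigma_B$ is determined by its unsatisfied edge, up to a global sign when there is no ground. Flipping $s_b$ stays in $\Sigma_B$ exactly when this edge ends at $b$, and moves it to the other edge at $b$. The resulting edges of the cube form a path of length $m-1$ if there is a ground, and a closed path of length $2m$ otherwise. They bound a square only if $m=2$ and $i\in B$, and Definition 4 excludes that square.

In the second case, $\Sigma_B$ omits one corner if there is a ground, and two opposite corners otherwise. The maximal faces avoiding them fix one and two coordinates, respectively. Here $m\ge4$, because $\Gamma_B$ has no parallel edges and strictly contains a cycle.

In the third case, $\Sigma_B$ contains all corners. We obtain the whole cube if there is a ground and its boundary otherwise. In all cases $m\le n$, which gives $\nu_B\le(2n)^{d_B}$. ∎

Coherence, components and antibalance are all found by graph search, so $d$ is computable in linear time. For strongly connected $G$, either all nodes are coherent, which is the monotone case, or they form one core without ground. Antibalance then means that the pattern is competitive after a change of signs. This gives the table in Section 1.

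### 4.2 Propagation of signs

A *copy* along the arc $(a,b,\sigma)$ replaces the entry $s_b$ of a sign vector by $\sigma s_a$. On undirected graphs with only negative edges, copies are the moves of the antivoter model, for which bipartite graphs and cycles are known to be exceptional (Aldous and Fill, 2002, Chapter 14). We need the directed, signed and reducible case. The proof uses sliding tokens, as in Wilson (1974), and their reversibility on strongly connected digraphs, as in Wu and Grumbach (2010).

**Lemma 6.** *The set $\Sigma$ is closed under copies. Every element of $\Sigma$ can be reached by copies from every sign vector that equals $s^*$ on the coherent nodes.*

*Proof.* A copy into a coherent node changes nothing. A copy into a core satisfies the corresponding edge. In a ring, it either changes nothing or moves the unsatisfied edge. This proves closure.

For the second claim, first fix a core $B$. An *arrangement* places tokens with values $\pm1$ on distinct nodes of $B$. It is *attainable* if, from every starting vector allowed in the lemma, copies that change only entries in $B$ lead to a vector agreeing with all tokens.

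The empty arrangement is attainable. So is any single token: walks of both signs lead from $i$ to its node, and we copy along one with the appropriate sign. Two operations handle larger arrangements.

*Removal.* Suppose the tokens at the ends of an edge satisfy it, the ground counting as a token of value $1$. Remove the token at the head of an arc giving this edge. If the smaller arrangement is attainable, one more copy attains the original one.

*Sliding.* Let $(a,b,\sigma)$ be an arc in $B$ with $a$ empty and $b$ occupied. Move the token to $a$ and multiply its value by $\sigma$. Again, attainability of the new arrangement implies that of the old one.

Such a slide can be undone by further slides. Indeed, extend the arc to a simple directed cycle, give the empty nodes other than $a$ the value $0$, and keep moving the hole at $a$ around the cycle. This iterates a permutation of a finite set of configurations, so it returns to the start.

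Let $\Gamma$ be $\Gamma_B$ without the ground. We have shown that tokens may slide in either direction along edges of $\Gamma$ without affecting attainability. Since $\Gamma$ is connected, $k$ tokens can be brought to any set of $k$ nodes: fill or empty a leaf of a spanning tree as required, delete the leaf, and repeat.

*Rings.* For $s\in\Sigma_B$, the satisfied edges form a spanning path of $\Gamma_B$. Consider the restriction of $s$ to a subpath that carries at least two tokens and contains the ground, if there is one. Remove a token and close the gap by sliding along the path, toward the ground if there is one. The result is the restriction of $s$ to a shorter subpath, which still contains any ground. By induction, $s$ is attainable.

*Other cores.* Every $s\in\Sigma_B$ allows one removal. By induction, it suffices to show that any arrangement of $k$ tokens, with $2\le k\le|B|-1$, can be slid into one that satisfies an edge.

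Suppose first that $\Gamma$ has a negative cycle, and let $C$ be a shortest one. If $C$ contained every vertex of $\Gamma_B$, any further edge would produce a shorter negative cycle. Since $\Gamma_B\ne C$, some edge therefore joins a node $b\in C$ to a vertex $a\notin C$. Occupy $b$, occupy $a$ unless it is the ground, and leave another node of $C$ empty. Sliding all tokens on $C$ through one full turn negates their values. The edge $\{a,b\}$ is satisfied either before or after this turn.

Suppose now that $\Gamma$ is balanced. After changing signs at its nodes, all its edges are positive, so slides preserve values. As $\Gamma_B$ is unbalanced, it has ground edges of both signs. There are three possibilities.

1. A node has two ground edges. Any token placed there satisfies one of them.
2. A node $b$ with a ground edge has two neighbors $a,a'$ in $\Gamma$. Occupy $a$ and $b$, and leave $a'$ empty. If neither $\{a,b\}$ nor $\{0,b\}$ is satisfied, slide from $b$ to $a'$ and then from $a$ to $b$. This satisfies $\{0,b\}$.
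3. The ground edges end at distinct leaves of $\Gamma$. Since $\Gamma_B$ is not a cycle, some node $b$ has at least three neighbors in $\Gamma$. If $k\ge3$, occupy three of them and leave $b$ empty. Two of these tokens agree, and we slide one of the two to $b$. If $k=2$, take a shortest path in $\Gamma$ joining the ends of two ground edges of opposite signs. It misses a node, because $\Gamma$ is not a path. Put one token off the path, and slide the other along it to the end whose ground edge it satisfies.

*Free nodes.* Treat these in order of decreasing distance from the cores. For each one, take a shortest path from the cores to it, set the first node of the path to the required value, and copy along the path. This changes no free node treated earlier. Finally, set each core to its target. ∎

### 4.3 From signs to sensitivities

Let $\mathcal L$ be the set of finite products of positive diagonal matrices and matrices $I+\theta\sigma e_ae_b^\top$, with $\theta\ge0$ and $(a,b,\sigma)\in G$.

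**Proposition 7.** *Let $v$ be admissible.*

*(i) Under Assumption 1, $vS^x(x)$ is admissible for every $x\in X_0$.*

*(ii) If a row vector $w$ has no zero entry and has signs $s^*$ on the coherent nodes, then $wL=v$ for some $L\in\mathcal L$.*

*Proof.* (i) Let $O$ be the closed set of row vectors having at least one completion in $\Sigma$. Its interior consists of the vectors with all completions in $\Sigma$.

Right multiplication by $I+\theta\sigma e_ae_b^\top$ adds $\theta\sigma w_a$ to $w_b$. If $s$ completes $w$, the result is completed by $s$ or by its copy along $(a,b,\sigma)$. Lemma 6 thus gives $OL\subseteq O$ for all $L\in\mathcal L$.

Up to an error of order $h^2$, a small Euler step $I+hJ^x$ for (2) equals
$$(I+h\operatorname{diag}J^x)\prod_{a\ne b}(I+hJ^x_{ab}e_ae_b^\top)\in\mathcal L.$$
Hence $S^x$ is a limit of elements of $\mathcal L$ and maps $O$ into itself. Being invertible, it maps the interior into the interior.

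No arc enters the component $B$ of $i$ from outside. So $S^x$ is block triangular, its block $S^x_{BB}$ is invertible, and $(vS^x)_B=v_BS^x_{BB}\ne0$.

(ii) Every node is reachable from the support of $v$, since this support meets the component of $i$. For each $b$ with $v_b=0$, choose an arc $(a,b,\sigma)$ with $a$ closer to the support. Define a completion $s$ of $v$ recursively by $s_b=-\sigma s_a$. By admissibility, $s\in\Sigma$.

For large $\theta$, multiplication by $I+\theta\sigma e_ae_b^\top$ performs a copy on the signs. By Lemma 6, we can therefore bring $w$ to a vector with signs $s$. We then cancel the entries outside the support of $v$ along the chosen arcs, in order of decreasing distance. A positive diagonal matrix corrects the remaining magnitudes. ∎

For rings without ground, the invariance in (i) is known from the theory of cyclic feedback systems (Mallet-Paret and Smith, 1990) and 2-positive systems (Weiss and Margaliot, 2021). For competitive patterns it follows from monotonicity in reverse time (Smith, 1995). We use it below to locate maximizers, and use (ii) to show that nothing smaller is possible.

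## 5. Reachability algorithm

> **Algorithm 1.**
> **Input:** system (1), pattern $G$, a bound $M$ valid for all rows, tolerance $\varepsilon$.
> Set $\rho=\lceil\sqrt{M/(2\varepsilon)}\rceil$. For each state $i$:
>
> **Step 1.** Compute the skeleton $K$ of $(G,i)$.
>
> **Step 2.** Let $Y$ be the set of points of $K$ with all coordinates in $\{-1,-1+2/\rho,\dots,1\}$. Simulate (1) from $Y$ and $-Y$, giving the deleted states any initial values in $[-1,1]$.
>
> **Step 3.** Set $\overline r_i=\max_Y\Phi_i+\varepsilon$ and $\underline r_i=\min_{-Y}\Phi_i-\varepsilon$.
>
> **Output:** the interval $[\underline r,\overline r]$.

Sections 5.1 and 5.2 prove correctness. Sections 5.3 and 5.4 show that neither the sampled set nor the exponent of the sample count can be improved.

### 5.1 Reduction to the skeleton

**Theorem 8.** *Under Assumption 1,*
$$\max_{X_0}\Phi_i=\max_K\Phi_i,\qquad \min_{X_0}\Phi_i=\min_{-K}\Phi_i.$$

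*Proof.* There is $s\in\Sigma$ with $s_i=1$, because either $i$ is coherent with $s_i^*=1$, or $\Sigma=-\Sigma$. For $\eta>0$, the vector $v=(e_i+\eta s)^\top$ is admissible.

Let $x^\eta$ maximize $v\Phi$ over $X_0$. The first-order optimality condition says that $x^\eta\in F(vS^x(x^\eta))$. By Proposition 7(i), $x^\eta\in K$. Any accumulation point as $\eta\to0$ lies in the compact set $K$ and maximizes $\Phi_i$. The minimum follows by symmetry. ∎

### 5.2 Sampling the skeleton

**Theorem 9.** *Under Assumptions 1 and 3, the bound $\overline r_i$ of Algorithm 1 satisfies (3), and $\underline r_i$ satisfies its analogue for the minimum. Each bound uses at most $\nu(\rho+1)^d$ simulations.*

*Proof.* Let $x\in K$ maximize $\Phi_i$ over $X_0$, and round its coordinates to the nearest grid values. Coordinates equal to $\pm1$ do not move, so the rounded point $y$ belongs to $Y$. The partial derivatives of $\Phi_i$ in the other coordinates vanish at $x$. Since $\|y-x\|_\infty\le1/\rho$, Taylor's formula gives
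$$\Phi_i(y)\ge\Phi_i(x)-\frac{M}{2\rho^2}\ge\Phi_i(x)-\varepsilon.$$
Proposition 5 gives the count. ∎

Consider now a *negative feedback ring*: a strongly connected pattern whose underlying undirected signed graph is a negative cycle. Neighbors may interact in both directions. Number and orient the states so that the edges $\{j,j+1\}$ are positive and $\{n,1\}$ is negative. Then $\Sigma$ consists of the vectors with at most one sign change, and $K$ is the closed path formed by the edges
$$\pm\{(\underbrace{1,\dots,1}_{j-1},\tau,-1,\dots,-1):\tau\in[-1,1]\},\qquad j=1,\dots,n.\tag{4}$$
This curve also controls the planar projections of the reachable set, which need not be convex.

**Corollary 10.** *Let Assumption 1 hold for a negative feedback ring.*

*(i) If Assumption 3 holds for all rows, Algorithm 1 computes all $2n$ bounds from $2n\rho$ simulations.*

*(ii) For every projection $\Pi$ onto two coordinates, the boundary of $\Pi\Phi(X_0)$ is contained in the curve $\Pi\Phi(K)$.*

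*Proof.* The set (4) is symmetric, is the same for all $i$, and contains $2n\rho$ grid points. This gives (i).

For (ii), let $j<k$ be the two coordinates. Choose angles $\phi_1<\dots<\phi_n<\phi_1+\pi$ with $\phi_j=0$ and $\phi_k=\pi/2$. Let $\Pi_\eta$ have columns $(\cos\phi_l,\sin\phi_l)^\top$, multiplied by $\eta>0$ for $l\ne j,k$. Every nontrivial combination $v$ of its rows is admissible.

If $x\in X_0\setminus K$, Proposition 7(i) shows that no such $vS^x(x)$ is an outer normal to $X_0$ at $x$. Thus $\Pi_\eta S^x(x)$ maps the tangent cone of $X_0$ at $x$ onto $\mathbb R^2$. By the open mapping theorem for $C^1$ maps on convex sets (Robinson, 1976), this surjectivity makes $\Pi_\eta\Phi(x)$ an interior point of $\Pi_\eta\Phi(X_0)$. So (ii) holds for $\Pi_\eta$.

As $\eta\to0$, the maps $\Pi_\eta\Phi$ converge uniformly to $\Pi\Phi$. Each boundary point of $\Pi\Phi(X_0)$ is therefore a limit of boundary points of the sets $\Pi_\eta\Phi(X_0)$, and belongs to $\Pi\Phi(K)$. ∎

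### 5.3 Minimality of the skeleton

A map is *realizable* on a set if it coincides there with the map $\Phi$ of a system satisfying Assumption 1 with $X=\mathbb R^n$. Realizable maps can be composed by running the systems in turn and rescaling time. We use two kinds, each changing a single coordinate.

- The map $y_j\mapsto\psi(y_j)$, where $\psi$ is $C^2$ and $\inf\psi'>0$. The maps $\psi_t=(1-t)\,\mathrm{id}+t\psi$, $0\le t\le1$, form the flow of the scalar field $(\psi-\mathrm{id})\circ\psi_t^{-1}$.
- The map $y_a\mapsto y_a+h(\sum_b\sigma_by_b)$, where $h$ is $C^2$ and nondecreasing, and each $(a,b,\sigma_b)$ is an arc. It is the time-one map of $\dot y_a=h(\sum_b\sigma_by_b)$.

In particular, every matrix in $\mathcal L$ is realizable. The next lemma lets state $i$ receive any small polynomial in the other states, however sparse the pattern. Write $y'$ for $y$ without its $i$-th entry.

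**Lemma 11.** *For each degree $k$ there are matrices $A_\theta\in\mathcal L$, $\theta>0$, with the following properties.*

*(i) $A_\theta e_i=e_i$, and $A_\theta\to I$ as $\theta\to0$.*

*(ii) Row $i$ of $A_\theta$ has no zero entry and has signs $s^*$ on the coherent nodes.*

*(iii) Fix $\theta$ and a bounded range for $y'$. On this range, $y\mapsto A_\theta y+Q(y')e_i$ is realizable for all polynomials $Q$ of degree at most $k$ with small enough coefficients.*

*Proof.* Take a spanning tree directed away from $i$. Index the row vector $r$ and the matrices $H,\Lambda$ by the nodes other than $i$. Set $r_b=\sigma$ for tree arcs $(i,b,\sigma)$ and $H_{ab}=\sigma$ for the other tree arcs, with zeros elsewhere. Let $\Lambda$ be diagonal with distinct primes $\lambda_b$ as entries, and let $U=\Lambda+\theta H$. Updating parents before children shows that $(y_i,y')\mapsto(y_i,Uy')$ belongs to $\mathcal L$.

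The matrix $U$ has an eigenvector for $\lambda_b$ supported on $b$ and its ancestors other than $i$. Its entry at an ancestor $a$ equals the entry at the next node toward $b$ times $\pm\theta/(\lambda_b-\lambda_a)$. So it is nonzero at exactly one child of $i$, and $r$ does not annihilate it. In suitably scaled eigencoordinates $\xi$, we get $rU^ly'=\sum_b\lambda_b^l\xi_b$, and hence
$$(rU^ly')^j=\sum_{|\alpha|_1=j}\binom j\alpha(\lambda^\alpha)^l\,\xi^\alpha.$$

The numbers $\lambda^\alpha$ are distinct. Take $m\ge n$ at least as large as the number of monomials of degree at most $k$. Inverting Vandermonde matrices gives
$$Q(y')=\sum_{l=0}^{m-1}g_l(rU^ly'),$$
with univariate polynomials $g_l$ that depend linearly on $Q$.

Let $\chi$ be smooth, compactly supported, and equal to $1$ at all values $rU^ly'$ that occur. For small $Q$, the functions $h_l(\tau)=\theta\tau+\chi(\tau)g_l(\tau)$ are increasing. Apply
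$$(y_i,y')\mapsto\big(y_i+h_l(ry'),\,Uy'\big)$$
for $l=0,\dots,m-1$, and then multiply $y'$ by $\Lambda^{-m}$. The result is $A_\theta y+Q(y')e_i$, where
$$A_\theta y=\Big(y_i+\theta\sum_{l<m}rU^ly',\ \Lambda^{-m}U^my'\Big).$$
This proves (i) and (iii). Entry $b$ of $\sum_{l<m}rU^l$ is nonzero and has the sign of the tree path from $i$ to $b$, which proves (ii). ∎

**Theorem 12.** *Let $F=F(p)$ with $p$ admissible, and let $q$ be any polynomial on $F$. There is a time-varying system satisfying Assumption 1 for which $\Phi_i=q$ on $F$ and all maximizers of $\Phi_i$ over $X_0$ lie in $F$. Consequently, every point of $K$ is the unique maximizer for some system, and $K$ is the smallest set in Problem 2.*

*Proof.* Take $p$ with entries in $\{-1,0,1\}$, and let $Z$ index its zeros, so that $q$ is a polynomial in $x_Z$. The function
$$\ell(x)=\sum_{j\notin Z}(p_jx_j-1)$$
is nonpositive on $X_0$ and vanishes there exactly on $F$.

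Apply Lemma 11 with $k\ge\deg q$. Proposition 7(ii) gives $L\in\mathcal L$ such that $P=A_1L$ has $i$-th row $p$. The linear map $x\mapsto(px,(Lx)')$ is invertible, since $(A_1)_{ii}=1$. So there are a matrix $W$ and a vector $\zeta$ with
$$W(Lx)'=x_Z+(px)\zeta.$$

For $\kappa,\mu\in(0,1]$, let $\Delta$ keep $x_Z$ and replace each other $x_j$ by $\kappa\mu(x_j-p_j)$. Then $\Delta(X_0)\subseteq[-2,2]^n$ and $p\Delta(x)=\kappa\mu\ell(x)$. Apply $\Delta$, then $L$, then Lemma 11 with $\theta=1$ and $Q(y')=\kappa q(Wy')$. For small $\kappa$, this realizes on $X_0$ the map
$$x\mapsto P\Delta(x)+\kappa q(z(x))e_i,\qquad z(x)=x_Z+\kappa\mu\ell(x)\zeta.\tag{5}$$
Its $i$-th entry is $\kappa u(x)$, where
$$u(x)=\mu\ell(x)+q(z(x)).\tag{6}$$

Take $\mu=1$ and divide this entry by $\kappa$, so that $\Phi_i=u$. On $F$ we have $u=q$. Since $q$ is Lipschitz on bounded sets, $u(x)\le q(x_Z)+\ell(x)/2$ on $X_0$ for small $\kappa$. All maximizers therefore lie in $F$.

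For $c\in F$, the choice $q(x_Z)=-|x_Z-c_Z|^2$ makes $c$ the unique maximizer. Together with Theorem 8, this proves the last claim. ∎

### 5.4 Lower bounds on the number of samples

A *sample* at $x\in X_0$ returns $\Phi(x)$, $S^x(x)$ and $S^{xx}(x)$ exactly. A *method* is a deterministic procedure that chooses samples adaptively and returns $\overline r_i$. It knows the class of systems, but has no other access to $f$.

We follow the classical strategy of hiding a bump between the samples (Nemirovski and Yudin, 1983). The difficulty is to produce the bump with the given pattern while leaving no trace of its position in any state.

To do so, continue the construction (5). For a nondecreasing $C^2$ function $\beta$, apply $y_i\mapsto y_i+\beta(y_i/\kappa)$. The current $y'$ is an invertible linear function of $(L\Delta(x))'$. So $-\kappa q(z(x))$ is a polynomial in $y'$ of degree at most $k$, with coefficients of order $\kappa$. A second use of Lemma 11, with any fixed $\theta$, removes the term $\kappa q(z(x))$. Thus
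$$x\mapsto A_\theta P\Delta(x)+\beta(u(x))e_i\tag{7}$$
is realizable on $X_0$. One value of $\kappa$ works for all $\mu$, all $\beta$, and any family of polynomials $q$ of degree at most $k$ with bounded coefficients. Neither the affine term in (7) nor the map $z$ depends on $q$ or $\beta$.

**Theorem 13.** *Let $d\ge1$. A method that satisfies (3) for all systems obeying Assumptions 1 and 3 needs, in the worst case, at least $\big(\tfrac1{21}\sqrt{M/\varepsilon}\big)^d$ samples.*

*Proof.* Take a face of dimension $d$, and set $\theta=1$ and $\delta=10\sqrt{\varepsilon/M}$. For $c\in[-1,1]^d$, let $u_c$ be the function (6) obtained from
$$q_c(z)=1-\frac{|z-c|^2}{d\delta^2}.$$
Use $\beta(u)=3\varepsilon\eta^{-1}\max(u,0)^3$ in (7), and then multiply entry $i$ by $\eta>0$. This realizes
$$\Phi^c=\Phi^0+3\varepsilon\max(u_c,0)^3e_i.$$
The map $\Phi^0$ is affine, independent of $c$, and realized by $\beta=0$.

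On $X_0$ we have $u_c\le1$. Where $u_c\ge0$, we also have $|z-c|\le\delta\sqrt d$. There, as $\mu\to0$,
$$|Du_c|_1\le2/\delta+o(1),\qquad |D^2u_c|_1\le2/\delta^2+o(1),$$
uniformly in $c$. Hence
$$|D^2\Phi_i^c|_1\le3\varepsilon\,(6\cdot4+3\cdot2)/\delta^2+o(1)=0.9M+o(1).$$
Fix $\mu$ so that Assumption 3 holds. Then fix $\eta$ so that $\Phi_i^0$ varies by at most $\varepsilon$ on $X_0$.

Run the method on $\Phi^0$. A sample at $x$ gives the same answer for $\Phi^c$ unless $|c-z(x)|\le\delta\sqrt d$. This ball has volume at most $(2\pi e)^{d/2}\delta^d$, which is less than $2^d(21\sqrt{\varepsilon/M})^d$.

With fewer samples than stated, some $c\in[-1,1]^d$ lies outside all these balls. The method then returns the same bound for $\Phi^0$ and $\Phi^c$. But $u_c$ attains the value $1$, so $\max\Phi_i^c\ge\max\Phi_i^0+2\varepsilon$. This contradicts (3). ∎

For $d\ge1$ and $\varepsilon\le M$, Theorems 9 and 13 bound the optimal number $N$ of samples by
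$$\Big(\tfrac1{21}\sqrt{M/\varepsilon}\Big)^d\le N\le\nu\Big(3\sqrt{M/\varepsilon}\Big)^d.$$
Since $\nu\le(2n)^d$, a family of patterns admits a sample bound polynomial in $n$ and $M/\varepsilon$ exactly when $d$ is bounded on that family.

The Jacobians of the systems in Theorem 13 grow as $\varepsilon\to0$. If they must remain bounded, as in Meyer and Arcak (2019), the exponent is still proportional to $d$.

**Theorem 14.** *Let $d\ge1$. There is $\gamma_0$, depending only on $G$ and $i$, with the following property. If $\gamma T\ge\gamma_0$ and $\varepsilon\le1/2$, a method that satisfies (3) for all systems obeying Assumption 1 and $\|J^x\|_\infty,\|J^{xx}\|_\infty\le\gamma$ needs at least $(2\varepsilon)^{-d/4}$ samples in the worst case.*

*Proof.* Take $p$, $Z$ and $P$ as in Theorem 12, with $|Z|=d$ and $k=2$. We first find an admissible row vector $\omega$ such that $\omega_i=1$ and $\omega P$ has the same signs and zeros as $p$.

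We seek $\omega=e_i^\top+\tau v$, where $v_i=0$, $(vP)_Z=0$, and $\tau>0$ is small. Set $v_j=s_j^*$ on the coherent nodes other than $i$.

The matrix $P$ is invertible and block triangular with respect to the components. For a core $B$, the entries $(vP)_B$ depend only on $v_B$ and the coherent entries. The equations $(vP)_{Z\cap B}=0$ define an affine space of vectors $v_{B\setminus\{i\}}$ of codimension at most $d_B$. It is nonempty, because $P_{BB}$ is invertible when $i\notin B$, and the equations are homogeneous when $i\in B$. We need a solution whose completions, with value $1$ at the ground or at $i$, all belong to $\Sigma_B$. Consider the three cases of Proposition 5.

- For a ring, the suitable vectors form a connected cone containing two opposite open orthants. These correspond to the two edges at the ground or at $i$. Every nonzero linear form takes all real values on this cone, so it meets every affine hyperplane.
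- In the antibalanced case, the solution space contains a line. This line cannot stay in the single excluded closed orthant.
- In the remaining case, any solution is suitable.

Finally, solve for the free entries of $v$, using the invertible block of $P$ on the free nodes. This gives $\omega$.

Admissibility is an open condition, so we can fix $\theta$ for which $\omega A_\theta^{-1}$ is admissible. By Lemma 11(ii) and Proposition 7(ii), this vector is row $i$ of a matrix in $\mathcal L$. Apply that matrix after (7), with $\mu=1$. We obtain
$$\Phi_i(x)=\omega P\Delta(x)+\beta(u(x)),$$
and the affine term attains its maximum at every point of $F(p)$.

Set $\delta=(2\varepsilon)^{1/4}$ and $q(z)=\delta^2-|z-c|^2$, for $c\in[-1,1]^d$. Let $\beta(u)=\delta^4\psi(u/\delta^2)$, where $\psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The coefficients of $q$ and the derivatives $\beta',\beta''$ are bounded independently of $c$ and $\varepsilon$. So $\kappa$ can be fixed, and on a unit horizon both Jacobians of the construction are bounded by a constant $\gamma_0$. On the horizon $T$, the bound is $\gamma_0/T\le\gamma$.

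Compared with $\beta=0$, the bump raises the maximum by $2\varepsilon$. A sample at $x$ detects it only if $|c-z(x)|\le\delta$, which covers a fraction at most $\delta^d$ of $[-1,1]^d$. We conclude as in Theorem 13. ∎

### 5.5 Comparison to earlier sensitivity methods

| | Meyer et al. (2018), sign-stable case | Meyer and Arcak (2019) | Algorithm 1 |
|---|---|---|---|
| Information | constant signs of $S^x$ | bounds on $J^x$, $J^{xx}$ | pattern of $J^x$, bound on $S^{xx}$ |
| Sampled set | corners | all of $X_0$ | $K$ and $-K$ |
| Its dimension | $0$ | $n$ | $d$ |
| Guaranteed interval | tight | possibly conservative | within $\varepsilon$ of tight |

The closest earlier reductions of the initial set, by Xue et al. (2017) and Meyer et al. (2018), use the signs of individual entries of $S^x$. Theorem 8 uses relations between the signs within a row. These relations can persist for all time even when every entry changes sign, and entrywise bounds on $S^x$ do not record them.

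The approaches are complementary. On a short horizon or a small initial interval, quantitative bounds may certify signs that the pattern alone does not imply.

## 6. Illustration

**Unicycle.** The example of Meyer and Arcak (2019) is
$$\dot x_1=v\cos x_3+x_4,\qquad \dot x_2=v\sin x_3+x_5,\qquad \dot x_3=\omega+x_6,$$
with given velocities $v,\omega$ and constant uncertain $x_4,x_5,x_6$. For $i=1$, nodes $2$ and $5$ are deleted, and nodes $1$ and $4$ are coherent. The core $\{3\}$ has two ground edges, and node $6$ is free. The skeleton is the square $x_1=x_4=1$ in normalized coordinates, so $d=2$. Likewise, $d=2$ for $i=2$ and $d=0$ for the other states. Two-dimensional grids replace the six-dimensional one.

**Goodwin oscillator.** On the positive orthant, consider
$$\dot x_1=\frac1{1+x_n^h}-\alpha_1x_1,\qquad \dot x_j=x_{j-1}-\alpha_jx_j\quad(2\le j\le n),$$
with positive parameters and $n\ge4$. This is a negative feedback ring. For $n=20$ and $\rho=10$, Corollary 10 uses $400$ simulations, whereas the full grid of the same spacing has $11^{20}$ points. If $k$ constant parameters are uncertain, they become free nodes and $d=k+1$.

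Now let $x_1$ also activate $x_3$. The graph gains a positive triangle, so it is neither a cycle nor antibalanced, and $d=n-1$. Deleting the single feedback arc would still make this pattern monotone. Being nearly monotone in this sense (Sontag, 2007) therefore gives no worst-case reduction beyond the boundary.

## 7. Conclusion

For time-varying systems, the sign pattern of the Jacobian determines a smallest set of initial states for each bound of the reachable set. We have described this set for every pattern. Given a second-order sensitivity bound, its dimension determines the optimal exponent of the number of samples. Negative feedback rings need only a curve, while all other strongly connected non-monotone patterns need dimension at least $n-2$.

The upper bounds also hold for autonomous systems. The minimality and lower-bound proofs use time variation, and we have not determined whether smaller sets suffice in the autonomous class. The sample lower bounds concern final-time information only. Under fixed Jacobian bounds and a long enough horizon, our results place the exponent between $d/4$ and $d/2$ without identifying it.
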